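# Uniform in time derivation of the granular media equation from a heated, weakly inelastic gas on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ point particles on a circle which collide inelastically, with restitution coefficient $r$, and whose velocities are driven by independent white noises. The product $N(1-r)$ is fixed and smaller than a universal constant. We first show that inelastic collapse almost surely does not occur. We then prove that the gas, started from any configuration with distinct positions and seen from its center of mass, approaches the spatially uniform, non-Maxwellian equilibrium of the granular media equation with cubic potential. At any time $t\ge3$, the error is $O(e^{-ct}+N^{-\alpha})$ with overwhelming probability. Finally, we consider independent, spatially homogeneous initial data with all moments finite. Under a smallness condition which also depends on their law, the gas follows the solution of that equation uniformly in time.

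*Key words and phrases.* Inelastic collisions, granular media equation, propagation of chaos, inelastic collapse, nonequilibrium steady state.

## 1. Introduction

This paper deals with the microscopic origin of the equation

$$\frac{\partial u}{\partial t}=\partial_v\big[\partial_vu+u\,W'*u\big],\qquad W(v)=\frac{|v|^3}{3},\tag{1.1}$$

where $u_t$ is a probability measure on $\mathbb R$. Its solution is the law of the nonlinear process (see [2, 10])

$$d\overline V_t=\sqrt2\,dB_t-W'*u_t(\overline V_t)\,dt,\qquad \mathcal L(\overline V_t)=u_t.\tag{1.2}$$

There is a unique centered equilibrium $u_\infty$. It is proportional to $\exp(-W*u_\infty)$, and so it is not Gaussian.

Benedetto, Caglioti, Carrillo and Pulvirenti [4] proposed (1.1) as a model for inelastic particles in a heat bath. The corresponding mechanical system is the gas of Williams and MacKintosh [20]. Its particles move on the circle $\mathbb T=\mathbb R/L\mathbb Z$ according to

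$$dX_i=V_i\,dt,\qquad dV_i=\sqrt2\,dB_i,\qquad i=1,\dots,N,\tag{1.3}$$

where the $B_i$ are independent Brownian motions. When $X_i=X_j$, the two velocities jump:

$$V_i\to V_i-\varepsilon(V_i-V_j),\qquad V_j\to V_j+\varepsilon(V_i-V_j),\qquad \varepsilon=L/N.\tag{1.4}$$

**Remark 1.1.** Up to an exchange of labels, (1.4) is the collision of two hard points with restitution coefficient $r=1-2\varepsilon$. Any circle and any noise intensity reduce to (1.3)–(1.4) by a change of the units of length and time. Thus the only parameter besides $N$ is $L=N(1-r)/2$. The quasi-elastic limit is $N\to\infty$ with $L$ fixed.

The long time behavior of (1.1) is well understood [4, 7, 9]. For uniformly convex $W$, Malrieu [15] approximated the equation by a system of mean field diffusions, and showed that the approximation is uniform in time once the mean of the system is subtracted. Cattiaux, Guillin and Malrieu [10] extended this to the cubic potential. These diffusions have no positions and no collisions. The link with colliding particles, recalled in Remark 1.1 of [15], rests on formal computations [5, 17] and on simulations [1].

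Rigorous derivations exist for other inelastic models. Mischler, Mouhot and Wennberg [18] treat a heated Kac process, in which the collision partners are drawn at random. Dolmaire and Nota [11] derive a linear equation from the inelastic Lorentz gas. At the level of the kinetic equation, Tristani [19] proves relaxation for heated, weakly inelastic gases with weakly inhomogeneous data. We know of no published convergence theorem for (1.3)–(1.4).

This gas presents three difficulties. The interaction is a Dirac mass in space. There is no explicit invariant measure. Finally, infinitely many collisions might occur in finite time. This *inelastic collapse* does happen in the unheated gas, for suitable data, when $N(1-r)$ is large [3, 16].

Our aim is to establish for the gas itself the following properties, modeled on the program of [15]:

1. The dynamics is defined for all times.
2. The gas approaches $u_\infty$ at an exponential rate independent of $N$, up to an error which vanishes as $N\to\infty$.
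3. The propagation of chaos is uniform in time.

Section 2 settles the first point.

**Theorem 1.2.** *There is a universal $L_0>0$ such that, if $L\le L_0$, $N\ge2$ and the initial positions are distinct, then almost surely every bounded time interval contains finitely many collisions, all of them binary.*

The mean velocity $\widehat V=N^{-1}\sum_iV_i$ is a Brownian motion. As in [15], we remove it and study the *projected gas*

$$v_i=V_i-\widehat V,\qquad x_i(t)=X_i(t)-\int_0^t\widehat V\,ds,\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{(x_i(t),v_i(t))}.$$

We write $m$ for the uniform probability on $\mathbb T$, and $\mathrm W_1,\mathrm W_2$ for the usual Wasserstein distances.

In Section 3 we construct a Lyapunov function which decreases at every collision. In Section 4 we show, by induction on scales, that the spatial density becomes bounded down to distances $N^{-1/100}$. This allows us, in Section 5, to replace the collisions by a regular force. Section 6 proves that spatial inhomogeneities decay. In Section 7 the convexity of $W$ then gives our two main results.

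**Theorem 1.3.** *There are universal constants $L_0,C,c,\alpha>0$ with the following property. For every $L\le L_0$ and $k\ge1$ there is $C_{k,L}$ such that, for every $N\ge2$, every initial configuration with distinct positions and every $t\ge3$,*

$$\mathbb P\Big(\mathrm W_1(\mu_t,m\otimes u_\infty)>C\big(e^{-ct}+N^{-\alpha}\big)\Big)\le C_{k,L}\,N^{-k}.$$

No chaos and no energy bound are assumed at time $0$. In particular, any stationary law of the projected gas on such configurations concentrates on empirical measures close to $m\otimes u_\infty$.

**Theorem 1.4.** *Let $u_0$ be centered, with all moments finite, and let $(u_t)$ solve (1.1). Let the $(X_i(0),V_i(0))$ be independent with law $m\otimes u_0$, and independent of the noise. There are $L_1,C,\alpha>0$, depending only on $u_0$, such that for $L\le L_1$, $k\ge1$ and $N\ge2$,*

$$\sup_{t\ge0}\ \mathbb P\Big(\mathrm W_1(\mu_t,m\otimes u_t)>CN^{-\alpha}\Big)\le C_{k,L,u_0}\,N^{-k}.$$

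**Remark 1.5.** The parameter $L$ is small, but it does not tend to $0$. We do not compute the thresholds, and the exponent $\alpha$ given by the proof is very small. We do not study the existence or uniqueness of a stationary law for fixed $N$.

## 2. The colliding particle system

We write $x_{ij}=X_i-X_j$ and $v_{ij}=V_i-V_j$. These differences are not affected by the projection. We always assume $L\le1/4$.

### 2.1. Construction

Without collisions, the relative motion of a pair on the line is the Kolmogorov diffusion $dy=w\,dt$, $dw=2\,dB$. It is invariant under the scaling $(t,y,w)\to(a^2t,a^3y,aw)$. Put $\rho=\max(|y|^{1/3},|w|)$. From any starting point,

$$\mathbb P\Big(\inf_{t\ge t_0}\rho_t\le\delta\Big)\le C\delta^2/t_0.\tag{2.1}$$

Indeed, the density at time $t$ is at most $Ct^{-2}$, so the mean time spent in $\{\rho\le3\delta\}$ after $t_0$ is at most $C\delta^4/t_0$. By scaling, a visit to $\{\rho\le2\delta\}$ is followed by a mean time at least $c\delta^2$ in $\{\rho\le3\delta\}$.

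Hence two free particles never meet with zero relative velocity. Two different pairs never meet simultaneously either. Indeed, $(x_{ij},x_{kl})$ has $C^1$ paths and a locally uniformly bounded planar density at positive times, so it avoids any given point.

By the strong Markov property, (1.3)–(1.4) defines the process up to the accumulation time $\zeta\le\infty$ of the collisions.

### 2.2. An identity for the collisions of a pair

Let $K$ be a bounded even probability density on $\mathbb T$. Define

$$S_K(y)=\frac12-\int_0^yK\quad(0<y<L),\qquad S_K(0)=0.$$

This function is odd and bounded by $1/2$. If $K$ is supported in $[-\ell/2,\ell/2]$, so is $S_K$. For $K=1/L$ we simply write $S$.

The next lemma is a particle version of the interaction functionals of Glimm [13] and Bony [8]. Such functionals were used for the inelastic Boltzmann equation in [6].

**Lemma 2.1.** *Let $\Gamma$ be a semimartingale which jumps only at collision times, and let $\Gamma^\circ$ be the mean of its left and right limits. For $s\le t<\zeta$,*

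$$\sum\operatorname{sgn}(v_{ij})\,\Gamma^\circ=\int_s^t\Gamma\,v_{ij}K(x_{ij})\,dt'+\big[\Gamma S_K(x_{ij})\big]_{s+}^{t+}-\int_s^tS_K(x_{ij})\,d\Gamma,\tag{2.2}$$

*where the sum runs over the collisions of $i$ with $j$ in $(s,t]$.*

**Proof.** Between these collisions, $dS_K(x_{ij})=-K(x_{ij})v_{ij}\,dt$. At each of them $v_{ij}$ keeps its sign, and $S_K(x_{ij})$ goes from $-\frac12\operatorname{sgn}v_{ij}$ to $\frac12\operatorname{sgn}v_{ij}$. So $\Gamma S_K$ jumps by $\operatorname{sgn}(v_{ij})\Gamma^\circ$, and (2.2) is the product rule. □

For a given interval $(s,t]$, let $Z_{ij}$ be the sum of the incoming relative speeds over the collisions of $i$ with $j$. The total variation of the jumps of $V_i$ is then $A_i=\varepsilon\sum_jZ_{ij}$. Taking $\Gamma=v_{ij}$ and $K=1/L$ gives

$$(1-\varepsilon)Z_{ij}\le\frac1L\int_s^tv_{ij}^2\,dt'+\frac{|v_{ij}(s)|+|v_{ij}(t)|}2+|M_{ij}|+\frac{A_i+A_j}2,\tag{2.3}$$

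where $M_{ij}=\sqrt2\int_s^tS(x_{ij})\,d(B_i-B_j)$ has bracket at most $t-s$. On the line, the same holds with $S=\frac12\operatorname{sgn}$ and without the first term on the right.

### 2.3. Absence of collapse

**Proof of Theorem 1.2.** *Step 1: reduction to an isolated cluster.* The energy $\sum V_i^2$ decreases at collisions and has drift $2N$ between them. So the velocities are bounded on $[0,\zeta)$, almost surely on $\{\zeta<\infty\}$. Since $A_i\le L\max Z_{kl}$, (2.3) shows that the $Z_{ij}$ stay bounded as well. All positions and velocities therefore converge as $t\uparrow\zeta$.

Two particles with different limits in $\mathbb T\times\mathbb R$ collide finitely often. Take a pair which collides infinitely often, together with all the particles having the same limit. After some rational time, this group evolves as an isolated gas on the line.

There are countably many choices of the group, the time and the lifts to the line. It thus suffices to consider $n\ge2$ particles on the line with $n\varepsilon\le L_0$, and to exclude the event

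$$\zeta<\infty\quad\text{and}\quad d(t):=\max_{i,j}\rho(x_{ij},v_{ij})\to0\ \text{ as }t\uparrow\zeta.\tag{2.4}$$

*Step 2: one scale.* By scaling, let $d(0)=1$, and choose a pair $(i,j)$ which attains the maximum. Let $\rho^{\rm free}$ correspond to the motion of this pair with the same noise and no collisions. By continuity for small times and (2.1), there are universal $R\ge4$ and then $T\ge1$ such that

$$\inf_{t\geq 0}\rho^{\rm free}_t>2/R\quad\text{and}\quad\rho^{\rm free}_T\ge2R$$

with probability at least $0.95$.

Let $\sigma$ be the minimum of $T$ and the exit time of $d$ from $(1/R,R)$. A collision does not increase $d$, and it divides $d$ by at most $2$. Apply (2.3) up to $\sigma$, stopping first after finitely many collisions, and take expectations. On $[0,\sigma]\cap[0,\zeta)$ we obtain

$$\mathbb E(A_i+A_j)\le CL_0(R+\sqrt T).$$

If $L_0$ is small, then $A_i+A_j\le R^{-3}T^{-1}$ with probability at least $0.95$. In that case $|\rho(x_{ij},v_{ij})-\rho^{\rm free}|\le1/R$ on this time interval. Consequently

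$$\mathbb P\big(\sigma<\zeta,\ d(\sigma)<R\big)\le\tfrac1{10},\qquad d(\sigma)\ge R^{-2}\ \text{ on }\{\sigma<\zeta\}.$$

*Step 3: iteration.* Repeat the construction, with rescaling, to obtain times $\sigma_1<\sigma_2<\cdots$. The increments of $\log_Rd(\sigma_k)$ are at least $-2$, and each is smaller than $1$ with conditional probability at most $1/10$. By the law of large numbers for martingales, $d(\sigma_k)\to\infty$ almost surely on the event that all $\sigma_k<\zeta$. On (2.4), all $\sigma_k<\zeta$ and $d$ is bounded. So (2.4) is negligible. □

## 3. Moments of the projected gas

The velocities $v_i$ have sum zero and are driven by $\sqrt2\,\beta_i$, where $\beta_i=B_i-N^{-1}\sum_jB_j$. We denote by $\operatorname{Av}_i$ and $\operatorname{Av}_{ij}$ the averages over particles and over pairs, and by $\|\cdot\|_p$ the corresponding norms. We put $\omega(v)=1+v^2$.

Two cases are treated together.

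- **(G)** The initial configuration is arbitrary, with distinct positions. We set $t_*=2$.
- **(H)** The initial data are those of Theorem 1.4. We set $t_*=0$.

Constants $C,c$ may depend on a moment exponent and, in case (H), on $u_0$. *They never depend on $L$, $N$, the time or the initial configuration.* We assume from now on that $L$ is smaller than a suitable constant of this kind.

Events hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(N^{-k})$ for every $k$. This bound must be uniform in the times involved and, in case (G), in the initial configuration, but it may depend on $L$. We may thus assume that $N$ is large, and intersect polynomially many such events.

We write $X\prec Y$ if, for each $\kappa>0$, $|X|\le N^\kappa Y$ w.o.p. A *window* is a deterministic interval of length at most $2\log N$ contained in $[t_*,\infty)$.

**Proposition 3.1.** *Let $p\ge4$ be even. For $t\ge t_*/2$ we have $\mathbb E\operatorname{Av}_iv_i(t)^p\le C$. On any interval $I\subset[t_*/2,\infty)$ of length at most $2\log N$, w.o.p.,*

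$$\sup_{t\in I}\operatorname{Av}_iv_i(t)^p\le C.$$

*In particular, $\sup_I\max_i|v_i|\prec1$.*

**Proof.** Let $U_q=\operatorname{Av}_{ij}|v_{ij}|^q$. By centering, $\operatorname{Av}_i|v_i|^q\le U_q$. With $\delta=2^{1-p}L$, define

$$h(y,w)=w^p\big(1+\delta\operatorname{sgn}(w)S(y)\big),\qquad H=\operatorname{Av}_{ij}h(x_{ij},v_{ij}),$$

and take $H$ right continuous. Then $U_p/2\le H\le2U_p$, and $h(y,w)-w^p/2$ is convex in $w$.

We claim that $H$ does not increase at a collision. Let $i$ and $k$ collide with relative velocity $w$. Their own term changes by

$$w^p\big[r^p(1+\delta/2)-(1-\delta/2)\big]\le(\delta-2\varepsilon)w^p.$$

A third particle $j$ sees $i$ and $k$ at the same position $y$. The two relative velocities pass from $z\pm w/2$ to $z\pm rw/2$, for some $z$. The convex function $h(y,\cdot)-(\cdot)^p/2$ makes a nonpositive contribution to the change. By the binomial formula, the function $(\cdot)^p/2$ contributes at most

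$$-(1-r^p)(w/2)^p\le-2^{1-p}\varepsilon w^p.$$

Since $\delta-2\varepsilon-(N-2)2^{1-p}\varepsilon\le0$, the claim follows.

Between collisions, $w\,\partial_yh=-2^{1-p}|w|^{p+1}$ and $|\partial_w^2h|\le Cw^{p-2}$. Itô's formula and Jensen's inequality give

$$dH\le\big(C-cH^{1+1/p}\big)dt+dM,\qquad d\langle M\rangle\le\frac CN\,U_{2p-2}\,dt.\tag{3.1}$$

After localization, this yields $\mathbb EH_t\le C(1+t^{-p})$ and $\mathbb EH_t\le\max(C,\mathbb EH_0)$. These bounds hold for every even $p\ge4$, and they prove the first assertion.

By the Burkholder–Davis–Gundy inequality, the oscillation of $M$ on $(I+[-\frac12,0])\cap\mathbb R_+$ is then $\prec N^{-1/2}$. When it is at most $1$, pathwise comparison in (3.1) on $[t-\frac12,t]$ gives $H_t\le C$. In case (H) with $t<\frac12$, we compare from time $0$, where $H_0\le C$ w.o.p. The last assertion follows from $\max_i|v_i|\le(CN)^{1/p}$. □

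**Lemma 3.2.** *Let $I\subset[t_*/2,\infty)$ be an interval of length at most $\tau\le1$, and let $p\ge4$ be even. The quantities $Z,A$ associated with $I$ satisfy, w.o.p.,*

$$\|Z\|_p\le C(1+\tau/L),\qquad\|A\|_p\le C,\qquad\operatorname{Av}_i\sup_Iv_i^p\le C.$$

**Proof.** The process $Q=\operatorname{Av}_{ij}M_{ij}^p$ has drift at most $C(1+Q)$. Its martingale part has bracket at most $CN^{-1}\int\operatorname{Av}_{ij}M_{ij}^{2p-2}$, so that part is $\prec N^{-1/2}$. By Gronwall's lemma, $Q\le C$ w.o.p.

Since $\|A\|_p\le L\|Z\|_p$, the first two bounds follow from (2.3) and Proposition 3.1. For the third, bound $\sup_I|v_i|$ by the sum of $|v_i|$ at the start of $I$, $A_i$, and the oscillation of $\sqrt2\beta_i$. □

## 4. A uniform bound on the spatial density

Put $\ell_*=N^{-1/100}$.

**Proposition 4.1.** *On any window, w.o.p., for all times $t$ and all arcs $J\subset\mathbb T$ of length $|J|\ge\ell_*$,*

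$$\operatorname{Av}_i\,\omega(v_i(t))^3\,\mathbf 1_{\{x_i(t)\in J\}}\le C\,\frac{|J|}L.$$

In a time $\tau$, the noise spreads the positions over a distance $\tau^{3/2}$. If the density is already bounded at coarser scales, the collisions move them by little more than $\tau^2$. A comparison with Gaussian variables, in the spirit of Fournier and Printems [12], then carries the bound to a finer scale with a summable loss.

**Proof.** Fix $t\ge t_*$. Define

$$\tau_0=L^{5/8},\qquad\tau_{k+1}=\tau_k^{9/8},\qquad\lambda_k=\tau_k^{8/5},$$

so that $\lambda_0=L$ and $\lambda_{k+1}=\tau_k^{9/5}$. Let $n$ be the first index with $\lambda_n\le\ell_*$. For $k<n$ we have $\tau_k>N^{-1/100}$.

Set $s_k=t-\sum_{j=k}^{n-1}\tau_j$. Since $L$ is small, $t-s_k\le2\tau_k\le1$. Assume first that $s_0\ge t_*/2$, which always holds in case (G).

We follow the points $\xi_i(s)=x_i(s)+(t-s)v_i(s)$. They satisfy $d\xi_i=(t-s)\,dv_i$ and $\xi_i(t)=x_i(t)$. Let $g_i^0=\omega(v_i(s_0))^3$ and $g_i^{k+1}=\sup_{[s_k,s_{k+1}]}\omega(v_i)^3$, and put

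$$a_k=\frac L{\lambda_k}\ \sup_{|J|=\lambda_k}\operatorname{Av}_i\,g_i^k\,\mathbf 1_{\{\xi_i(s_k)\in J\}}.$$

We show that w.o.p., for each $k<n$ and with $\tau=\tau_k$,

$$a_k\le\tau^{-1/50}\quad\Longrightarrow\quad a_{k+1}\le(1+C\tau^{1/10})\,a_k+C\tau.\tag{4.1}$$

*Step 1: most particles feel little of the collisions.* Let $I=[s_k,s_{k+1}]$ and $R=\tau^{-1/50}$. We use Lemma 3.2 with $p=1000$. Call $i$ *fast* if $\sup_I|v_i|>R$. The proportion of fast particles is at most $C\tau^{20}$.

If two particles which are not fast collide during $I$, their points $\xi(s_k)$ are within distance $6R\tau$. Since $a_k\le R$, the proportion of such partners of a given particle is at most $\min(1,13R^2\tau/L)$. Put $z=R(1+\tau/L)$. For $i$ not fast,

$$A_i=L\operatorname{Av}_jZ_{ij}\le Lz\min\Big(1,\frac{13R^2\tau}L\Big)+CLz\,\tau^{20}+L\operatorname{Av}_jZ_{ij}\mathbf 1_{\{Z_{ij}>z\}}.$$

The first term is at most $14R^3\tau\le\frac12\tau^{9/10}$. The average over $i$ of the other two is at most $C\tau^{19}$.

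Call $i$ *exceptional* if $A_i>\tau^{9/10}$, or if $\sqrt2\beta_i$ oscillates by more than $\tau^{1/3}$ on $I$. Markov's inequality handles the first condition. For the second, apply Hoeffding's inequality to the independent $B_i$, whose mean oscillates by $\prec N^{-1/2}$.

The proportion of exceptional particles is therefore w.o.p. at most $C\tau^{10}+N^{-1/3}\le C\tau^{10}$. By the Cauchy–Schwarz inequality and Lemma 3.2, they contribute at most $C\tau^5/\lambda_{k+1}\le C\tau$ to $a_{k+1}$.

*Step 2: Gaussian smoothing.* Let $G_i=\sqrt2\int_I(t-s)\,dB_i$. These variables are independent of each other and of the past at time $s_k$. They are Gaussian, with a common variance $\sigma^2\ge2\tau^3/3$. A particle which is not exceptional satisfies

$$g_i^{k+1}\le(1+C\tau^{1/3})g_i^k,\qquad\big|\xi_i(s_{k+1})-\xi_i(s_k)-G_i+\operatorname{Av}_jG_j\big|\le2\tau^{19/10}.$$

The common shift $\operatorname{Av}_jG_j$ does not affect the supremum over arcs. So it is enough to bound

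$$Y(J')=\operatorname{Av}_i\,g_i^k\,\mathbf 1_{\{\xi_i(s_k)+G_i\in J'\}}$$

for at most $\tau^{-2}$ fixed arcs $J'$, of length $\lambda_{k+1}+6\tau^{19/10}=\lambda_{k+1}(1+6\tau^{1/10})$.

Extend the weighted points $\xi_i(s_k)$ periodically, and cut the line into intervals of length $\lambda_k$. Each interval carries a mass at most $a_k\lambda_k/L$. The suprema of a Gaussian density of variance $\sigma^2$ over these intervals have sum at most $1/\lambda_k+C/\sigma$. The conditional mean of $Y(J')$ is thus at most

$$|J'|\,\frac{a_k}L\Big(1+\frac{C\lambda_k}\sigma\Big)\le\frac{\lambda_{k+1}}L\,a_k\,(1+C\tau^{1/10}).$$

By Hoeffding's inequality, $Y(J')$ exceeds this mean by at most $N^{-1/3}\|g^k\|_2\le C\tau^{30}$ w.o.p. This proves (4.1).

*Step 3: conclusion.* We have $a_0\le C$ by Proposition 3.1, and $\sum_k\tau_k^{1/10}\to0$ as $L\to0$. For small $L$, induction gives $a_k\le2(a_0+1)\le\tau_0^{-1/50}$ for all $k\le n$. Hence $a_n\le C$.

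In case (H) it may happen that $s_k<0\le s_{k+1}$ for some $k$. We then start at this index, replace $s_k$ by $0$, and take $g_i^k=\omega(v_i(0))^3$. Given the initial velocities, the points $\xi_i(0)$ are independent and uniform, and so are the points $\xi_i(0)+G_i$. Hoeffding's inequality gives directly $a_k\le C$ and $Y(J')\le C|J'|/L$. Step 1 is unchanged, so $a_{k+1}\le C$, and the induction proceeds from there.

Finally, during $[t-N^{-2},t]\cap\mathbb R_+$ the positions move by less than $\ell_*$, and $\omega(v_i)^3\le g_i^n$. An arc $J$ with $|J|\ge\ell_*$, enlarged by $\ell_*$ on each side, is covered by at most $4|J|/\lambda_n$ arcs of length $\lambda_n$. This gives the bound on that time interval. A union bound over a grid of values of $t$ completes the proof. □

## 5. An approximate kinetic equation

Fix a smooth even probability density $K_1$ supported in $[-\frac12,\frac12]$, and let $K_\ell=\ell^{-1}K_1(\cdot/\ell)$. For $\ell_*\le\ell\le L$, define the force

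$$F_\ell(t,x,v)=-L\operatorname{Av}_jK_\ell(x-x_j(t))\,W'(v-v_j(t)).$$

On a window starting at $t_1$, put

$$\mathcal E_t^\ell(\psi)=\mu_t(\psi)-\mu_{t_1}(\psi)-\int_{t_1}^t\mu_s\big(v\partial_x\psi+\partial_v^2\psi+F_\ell\,\partial_v\psi\big)\,ds,$$

$$\|\psi\|_*=\max_{|\gamma|\le6}\ \sup\ |\partial^\gamma\psi|/\omega^2.$$

**Proposition 5.1.** *On any window, $\ \sup_t\sup_{\|\psi\|_*\le1}|\mathcal E_t^\ell(\psi)|\prec\ell$.*

The uniformity in $\psi$ matters, because our test functions will depend on the whole trajectory.

**Proof.** Take first $\psi=\omega(v)^3e^{\mathrm i(qx+\eta v)}$, with $q\in(2\pi/L)\mathbb Z$ and $\eta\in\mathbb R$. Put $\Lambda=1+|q|+|\eta|$. We call a term *negligible* if it is bounded by $\Lambda^3\Xi$, where $\Xi\prec\ell$ does not depend on $t,q,\eta$.

Sections 3 and 4 give, throughout the window,

$$\max_i|v_i|\prec1,\qquad\operatorname{Av}_iA_i\prec1,\qquad\max_iL\operatorname{Av}_j\mathbf 1_{\{|x_{ij}|\le\ell/2\}}\prec\ell.\tag{5.1}$$

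Apply Itô's formula to $\mu_t(\psi)$. The projection multiplies $\partial_v^2\psi$ by $1-1/N$, which is a negligible change. To treat the jumps, introduce

$$\Gamma(x,v,v')=|v-v'|\big(\partial_v\psi(x,v)-\partial_v\psi(x,v')\big),\qquad\Gamma_{ij}=\Gamma(x_i,v_i,v_j).$$

By Taylor's formula, a collision of $i$ with $j$ changes $N\mu_t(\psi)$ by $-\varepsilon\operatorname{sgn}(v_{ij})\Gamma_{ij}^\circ$. The error is at most $C\varepsilon^2v_{ij}^2$ times the supremum of $|\partial_v^2\psi|$ between the two velocities. By (5.1), these errors have a negligible total effect on $\mu_t(\psi)$.

By Lemma 2.1, the sum of the jumps of $\mu_t(\psi)$ is thus, up to a negligible term,

$$-\frac L2\operatorname{Av}_{ij}\Big\{\int\Gamma_{ij}v_{ij}K_\ell(x_{ij})\,ds+\big[\Gamma_{ij}S_{K_\ell}(x_{ij})\big]-\int S_{K_\ell}(x_{ij})\,d\Gamma_{ij}\Big\}.\tag{5.2}$$

In the first term we may replace $\partial_v\psi(x_i,v_j)$ by $\partial_v\psi(x_j,v_j)$ at a negligible cost, since $|x_{ij}|\le\ell/2$. By symmetry, this term becomes $\int\mu_s(F_\ell\partial_v\psi)\,ds$.

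The function $\Gamma$ has a locally Lipschitz gradient and is $C^2$ outside $\{v=v'\}$, where the process spends zero time. So Itô's formula applies to $\Gamma_{ij}$, and it involves at most three derivatives of $\psi$. The jumps of $\Gamma_{ij}$ are bounded by $dA_i+dA_j$ times a local Lipschitz constant of $\Gamma$.

Since $|S_{K_\ell}(x_{ij})|\le\mathbf 1_{\{|x_{ij}|\le\ell/2\}}$, (5.1) shows that the boundary, drift and jump parts of the last two terms of (5.2) are negligible.

What remains of $\mathcal E^\ell_t(\psi)$ is a martingale $M^{q,\eta}=\operatorname{Av}_i\int H_i\,d\beta_i$, with

$$|H_i|\le C\Lambda^2\big(\omega(v_i)^4+\operatorname{Av}_j\omega(v_j)^4\big).$$

Its bracket is at most $N^{-1}\int\operatorname{Av}_i|H_i|^2$. By Proposition 3.1, for every $k$,

$$\big\|\sup_t|M_t^{q,\eta}|\big\|_{L^k(\mathbb P)}\le C_k\Lambda^2(\log N/N)^{1/2}.$$

Now let $\|\psi\|_*\le1$. The Fourier transform of $\psi/\omega^3$ is $O(\Lambda^{-6})$. By linearity of $\mathcal E^\ell_t$,

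$$\sup_t|\mathcal E_t^\ell(\psi)|\le C\sum_q\int\big(\Lambda^3\Xi+\sup_t|M_t^{q,\eta}|\big)\Lambda^{-6}\,d\eta.$$

The right side does not depend on $\psi$. It is $\prec\ell$ by the inequalities of Minkowski and Markov. □

## 6. Long time behavior of the spatial distribution

Let $\nu_t$ be the velocity marginal of $\mu_t$, and let $b(t,v)=-W'*\nu_t(v)$. This is the spatial average of $F_\ell$. From now on we freeze a trajectory of the gas, on a window where the preceding estimates hold.

### 6.1. A linear diffusion

Since the second moment of $\nu_t$ is bounded,

$$|b|\le C\omega,\qquad-C(1+|v|)\le\partial_vb\le0,\qquad vb\le C-|v|^3/2.$$

Let $P_{s,t}$ be the transition operators of

$$dX=V\,dt,\qquad dV=b(t,V)\,dt+\sqrt2\,dB,\tag{6.1}$$

where $B$ is a new Brownian motion. They commute with the translations $T_\theta\psi(x,v)=\psi(x+\theta,v)$, and we take $|\theta|\le L$. Write $\tau=t-s$. If $V_s=v$, Itô's formula gives

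$$\mathbb E\,\omega(V_t)^2\le C\omega(v)^2,\qquad\mathbb EV_t^2\le C(1+\tau^{-2}).\tag{6.2}$$

The next proof uses the classical coupling by change of measure; see [14] for kinetic diffusions.

**Lemma 6.1.** *Let $|\psi|\le\omega$ and $\varphi_s=P_{s,t}(T_\theta\psi-\psi)$. Then*

$$|\varphi_s|\le C\omega\,\min\big(1,|\theta|^{1/4}\tau^{-3/8}\big)e^{-4\tau},\qquad|\partial_v\varphi_s|\le C\omega^2\,|\theta|^{1/4}\tau^{-7/8}e^{-2\tau}.$$

**Proof.** Let $f$ be a deterministic $C^1$ function on $[s,t]$ with $|f|\le C$. The process $V+f$ solves the equation for $V$ with an extra drift

$$e=f'+b(V)-b(V+f),\qquad|e|\le|f'|+C|f|(1+|V|).$$

By Girsanov's theorem, its law has relative entropy at most $\frac14\mathbb E\int e^2$ with respect to the solution started from $v+f(s)$.

Suppose $\tau\le1$ and $|\theta|\le\tau^{3/2}$, and take $f(s+a)=6\theta a(\tau-a)/\tau^3$. This shifts $X_t$ by $\theta$ and leaves $V_s$ and $V_t$ unchanged. By the second bound in (6.2), the entropy is at most $C\theta^2\tau^{-3}$, *uniformly in $v$*. Pinsker's inequality gives, for bounded $\chi$,

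$$\|P_{s,t}(T_\theta\chi-\chi)\|_\infty\le C\min(1,|\theta|\tau^{-3/2})\,\|\chi\|_\infty,\qquad\tau\le1.\tag{6.3}$$

This bound is trivial when $|\theta|>\tau^{3/2}$.

Averaging (6.3) in $\theta$, we see that $P_{s,s+1}$ has norm at most $CL\le e^{-9}$ on bounded functions with zero spatial average. It preserves this space. Therefore (6.3) holds for all $\tau>0$ with an extra factor $e^{-8\tau}$.

This is a total variation bound between the law of $(X_t,V_t)$ and its translate. The Cauchy–Schwarz inequality and (6.2) turn it into the first estimate of the lemma.

For the second estimate, let again $\tau\le1$, and let $\delta$ be small. Choose $f$ with

$$f(s)=\delta,\qquad f(t)=0,\qquad\int_s^tf=0,\qquad|f|+\tau|f'|\le C|\delta|.$$

The endpoint $(X_t,V_t)$ is unchanged. So the transition laws from $(x,v)$ and $(x,v+\delta)$ have relative entropy at most $C\delta^2\omega(v)/\tau$. Entropy dominates the squared Hellinger distance. By the Cauchy–Schwarz inequality and (6.2),

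$$|\chi|\le\omega\quad\Longrightarrow\quad|\partial_vP_{s,t}\chi|\le C\omega^2\tau^{-1/2}.$$

For general $\tau$, apply this on $[s,s']$, where $s'=s+\min(\tau/2,1)$, to the function $\varphi_{s'}$. The first estimate bounds $\varphi_{s'}$, and the second estimate follows. □

### 6.2. A Duhamel formula for the gas

We use three scales:

$$\ell_3=\ell_*,\qquad\ell_2=\ell_3^{1/30},\qquad\ell_1=\ell_2^{1/30}.$$

Let $\mathcal C_\ell$ be the set of locally Lipschitz functions with $|\psi|+|\partial_v\psi|+\ell|\partial_x\psi|\le\omega$. We measure the inhomogeneity of the gas by

$$\Omega_\ell(t,\theta)=\sup_{\psi\in\mathcal C_\ell}|\mu_t(T_\theta\psi-\psi)|,\qquad\Omega_\ell(t)=\sup_\theta\Omega_\ell(t,\theta),$$

and the inhomogeneity of the force by

$$D_\ell(t)=\mu_t\big(\omega^2|F_\ell-b|\big).$$

**Lemma 6.2.** *Let $(\ell,\ell')$ be $(\ell_1,\ell_2)$ or $(\ell_2,\ell_3)$. On any window, w.o.p., for all $s\le t$ and $\psi\in\mathcal C_\ell$,*

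$$|\mu_t(\psi)-\mu_s(P_{s,t}\psi)|\le C\int_s^t\big\|\omega^{-2}\partial_vP_{a,t}\psi\big\|_\infty\,D_{\ell'}(a)\,da+\ell.$$

**Proof.** Let $\varphi_a=P_{a,t}\psi$. Since $\partial_vb\le0$, the flow of (6.1) satisfies $|\partial_vV_t|\le1$ and $|\partial_vX_t|\le t-a$. Hence

$$|\varphi_a|+|\nabla\varphi_a|\le C\omega\,\ell^{-1}\log N.\tag{6.4}$$

Moreover, $\varphi$ solves the backward equation $(\partial_a+v\partial_x+\partial_v^2+b\,\partial_v)\varphi=0$ in the sense of distributions.

Let $\widetilde\varphi$ be its convolution in $(x,v)$ with $K_{\ell^3}\otimes K_{\ell^3}$. From (6.4) and the backward equation we get

$$\|\widetilde\varphi_a\|_*+\|\partial_a\widetilde\varphi_a\|_*\le C\ell^{-25}\log N,$$

$$|\widetilde\varphi-\varphi|+\big|(\partial_a+v\partial_x+\partial_v^2+b\,\partial_v)\widetilde\varphi\big|\le C\omega^2\ell^2\log N.$$

In the second line we used that $v$ and $b$ vary by at most $C\ell^3(1+|v|)$ on the support of the kernel.

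With $\mathcal E=\mathcal E^{\ell'}$, integration by parts in time gives

$$\begin{aligned}\mu_t(\widetilde\varphi_t)-\mu_s(\widetilde\varphi_s)={}&\int_s^t\mu_a\big((\partial_a+v\partial_x+\partial_v^2+F_{\ell'}\partial_v)\widetilde\varphi_a\big)\,da\\&+\mathcal E_t(\widetilde\varphi_t)-\mathcal E_s(\widetilde\varphi_s)-\int_s^t\mathcal E_a(\partial_a\widetilde\varphi_a)\,da.\end{aligned}$$

By Proposition 5.1, the second line is $\prec\ell'\ell^{-25}=\ell^5$. Hence

$$\mu_t(\psi)-\mu_s(\varphi_s)=\int_s^t\mu_a\big((F_{\ell'}-b)\,\partial_v\widetilde\varphi_a\big)\,da$$

up to an error $\prec\ell^2$, uniformly in $s,t,\psi$. The lemma follows. □

**Lemma 6.3.** *On any window, w.o.p., $D_{\ell_3}\le C$ and $D_{\ell_2}\le C(\Omega_{\ell_2}+\ell_2)$.*

**Proof.** Note that $|W'(v-v')|+|W''(v-v')|\le3\omega(v)\omega(v')$. Let

$$G(x)=\sup_v|F_\ell(t,x,v)-b(t,v)|/\omega(v),$$

so that $D_\ell\le\mu_t(\omega^3G)$. By Proposition 4.1, $G$ is bounded by $C$ and is $C/\ell$-Lipschitz. This proves the first bound.

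Now let $\ell=\ell_2$. Cut $\mathbb T$ into arcs of length between $\ell_3$ and $2\ell_3$. Proposition 4.1 gives

$$D_\ell\le C\int G\,dm+C\ell_3/\ell.$$

Choose measurable $v(x)$ and signs $\sigma(x)$ which come arbitrarily close to the supremum defining $G(x)$. The function

$$\psi(x',v')=-\int_{\mathbb T}K_\ell(x-x')\,\sigma(x)\,\frac{W'(v(x)-v')}{\omega(v(x))}\,dx$$

belongs to $C\,\mathcal C_\ell$. It satisfies

$$\int\mu_t(\psi-T_\theta\psi)\,m(d\theta)=\int\sigma(x)\,\frac{(F_\ell-b)(t,x,v(x))}{\omega(v(x))}\,m(dx).$$

Hence $\int G\,dm\le C\Omega_\ell$. □

### 6.3. Decay of the inhomogeneities

In case (G), let $t_0\ge3$ and $\iota=1$. In case (H), let $t_0=0$ and $\iota=0$. In the latter case we will use

$$\sup\big\{|(\mu_0-m\otimes u_0)(\varphi)|:\ |\varphi|+|\nabla\varphi|\le\omega\big\}\prec N^{-1/8}.\tag{6.5}$$

To see this, cut $\{|v|\le N^\kappa\}$ into cells with sides of order $N^{-1/8}$, and apply Hoeffding's inequality in each cell. The moments of $u_0$ control the tails and the centering.

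**Proposition 6.4.** *W.o.p., for all $t\in[t_0,t_0+\log N]$,*

$$\Omega_{\ell_1}(t)+D_{\ell_2}(t)\le C\big(\iota\,e^{-(t-t_0)}+\ell_1^{1/4}\big).$$

**Proof.** Put $k(\tau)=\tau^{-7/8}e^{-2\tau}$. Lemmas 6.1 and 6.2, applied to $T_\theta\psi-\psi$, give

$$\Omega_\ell(t,\theta)\le\sup_{\psi\in\mathcal C_\ell}\big|\mu_s\big(P_{s,t}(T_\theta\psi-\psi)\big)\big|+C|\theta|^{1/4}\int_s^tk(t-a)D_{\ell'}(a)\,da+2\ell.\tag{6.6}$$

In case (H) with $s=0$, the first term is w.o.p. at most $\ell$. This follows from (6.4) and (6.5), because the test function has zero spatial average.

We first use (6.6) with $(\ell_2,\ell_3)$. Take $s=t-1$ in case (G) and $s=0$ in case (H). By Lemma 6.1 and the bound $D_{\ell_3}\le C$,

$$\Omega_{\ell_2}(t,\theta)\le C\big(|\theta|^{1/4}+\ell_2\big).$$

If $\psi\in\mathcal C_{\ell_2}$, its convolution in $x$ with $K_{\ell_1}$ belongs to $C\,\mathcal C_{\ell_1}$. By the last bound, this convolution changes the integral of any translate of $\psi$ against $\mu_t$ by at most $C\ell_1^{1/4}$. Together with Lemma 6.3, this yields

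$$D_{\ell_2}(t)\le C\big(\Omega_{\ell_2}(t)+\ell_2\big)\le C\big(\Omega_{\ell_1}(t)+\ell_1^{1/4}\big).\tag{6.7}$$

We now use (6.6) with $(\ell_1,\ell_2)$ and $s=t_0$. Put $E(t)=\iota e^{-(t-t_0)}+\ell_1^{1/4}$. Then

$$\Omega_{\ell_1}(t)\le CE(t)+CL^{1/4}\int_{t_0}^tk(t-a)\,\Omega_{\ell_1}(a)\,da.$$

We have $E(a)\le e^{t-a}E(t)$. Since $C$ does not depend on $L$, we may assume

$$CL^{1/4}\int_0^\infty k(\tau)e^\tau\,d\tau\le\frac12.$$

The supremum of $\Omega_{\ell_1}/E$ over $[t_0,t_0+\log N]$ is finite, so it is at most $2C$. We conclude by (6.7). □

## 7. Convergence to equilibrium and uniform propagation of chaos

We need one result on the limit equation. It is proved in [7] for even convex $C^2$ potentials which are uniformly convex outside a ball, and we state it for our $W$.

**Theorem 7.1** (Bolley, Gentil and Guillin [7]). *There is $c>0$ such that every solution of (1.1) with a centered initial law having all moments finite satisfies*

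$$\mathrm W_2(u_t,u_\infty)\le e^{-ct}\,\mathrm W_2(u_0,u_\infty).$$

The comparison of the gas with (1.1) now rests on the convexity argument of [2, 15].

**Lemma 7.2.** *On any window, w.o.p., the following holds. For all $s\le t$, and every solution $\bar u$ of (1.1) started at time $s$ from a law with all moments finite,*

$$\mathrm W_2(\nu_t,\bar u_t)\le\mathrm W_2(\nu_s,\bar u_s)+C(1+t-s)\Delta^{1/3},\qquad\Delta=\ell_1+\int_s^tD_{\ell_2}(a)\,da.$$

**Proof.** Let $V$ solve (6.1) with law $\nu_s$ at time $s$, and let $\pi_a$ be the law of $V_a$. If $\psi=\psi(v)$ is $1$-Lipschitz, then so are its images under the transition operators. Lemma 6.2 therefore gives $\mathrm W_1(\nu_a,\pi_a)\le C\Delta$ for $s\le a\le t$.

Both measures have bounded fourth moments, so $\mathrm W_2(\nu_a,\pi_a)\le C\Delta^{1/3}$. It follows that

$$|b(a,v)+W'*\pi_a(v)|\le C(1+|v|)\Delta^{1/3}.$$

Let $\overline V$ be the nonlinear process with law $\bar u$, driven by the same noise as $V$ and optimally coupled with it at time $s$. Put $e=V-\overline V$, and denote an independent copy of the pair $(V,\overline V)$ by primes. Since $W'$ is odd,

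$$\frac d{da}\mathbb Ee^2\le-\mathbb E\Big[(e-e')\big(W'(V-V')-W'(\overline V-\overline V{}')\big)\Big]+C\Delta^{1/3}(\mathbb Ee^2)^{1/2}.$$

The first term is nonpositive because $W'$ is increasing. We integrate and use the triangle inequality. □

Every $1$-Lipschitz function on $\mathbb T\times\mathbb R$ belongs, up to an additive constant, to $C\,\mathcal C_{\ell_1}$. Averaging over translations gives

$$\mathrm W_1(\mu_t,m\otimes\nu_t)\le C\,\Omega_{\ell_1}(t).\tag{7.1}$$

**Proof of Theorem 1.3.** We are in case (G). Given $t\ge3$, set

$$T=\tfrac12\min(t-3,\log N),\qquad t_0=t-2T,\qquad s=t-T.$$

By Proposition 6.4, w.o.p., both $\Omega_{\ell_1}(t)$ and the quantity $\Delta$ of Lemma 7.2 are at most $C(e^{-T}+\ell_1^{1/4}\log N)$.

Apply that lemma with $\bar u_s=\nu_s$. This measure is centered, thanks to the projection, and its second moment is at most $C$. Theorem 7.1 and (7.1) give

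$$\mathrm W_1(\mu_t,m\otimes u_\infty)\le C(1+T)\big(e^{-T}+\ell_1^{1/4}\log N\big)^{1/3}+Ce^{-cT}.$$

Since $\ell_1$ is a fixed negative power of $N$, the right side is at most $C(e^{-c't}+N^{-\alpha})$ for universal $c',\alpha>0$. □

**Proof of Theorem 1.4.** Take $L_1\le L_0$ small enough for case (H).

Let first $t\le\log N$. Proposition 6.4 gives $\Omega_{\ell_1}(t)\le C\ell_1^{1/4}$ and, for $s=0$, $\Delta\le C\ell_1^{1/4}\log N$. By (6.5) and the fourth moment bound, $\mathrm W_2(\nu_0,u_0)\prec N^{-1/24}$. Lemma 7.2 with $\bar u=u$, together with (7.1), gives

$$\mathrm W_1(\mu_t,m\otimes u_t)\le CN^{-\alpha}\quad\text{w.o.p.}$$

For $t\ge\log N$, apply Theorem 1.3 conditionally on the initial configuration. Theorem 7.1 gives $\mathrm W_2(u_t,u_\infty)\le CN^{-c}$, and the same bound follows after decreasing $\alpha$. □

## References

[1] Barrat, A., Biben, T., Rácz, Z., Trizac, E. and van Wijland, F. (2002). On the velocity distributions of the one-dimensional inelastic gas. *J. Phys. A* **35** 463–480.

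[2] Benachour, S., Roynette, B., Talay, D. and Vallois, P. (1998). Nonlinear self-stabilizing processes I. *Stochastic Process. Appl.* **75** 173–201.

[3] Benedetto, D. and Caglioti, E. (1999). The collapse phenomenon in one-dimensional inelastic point particle systems. *Physica D* **132** 457–475.

[4] Benedetto, D., Caglioti, E., Carrillo, J. A. and Pulvirenti, M. (1998). A non-Maxwellian steady distribution for one-dimensional granular media. *J. Statist. Phys.* **91** 979–990.

[5] Benedetto, D., Caglioti, E. and Pulvirenti, M. (1997). A kinetic equation for granular media. *RAIRO Modél. Math. Anal. Numér.* **31** 615–641. Erratum: **33** (1999) 439–441.

[6] Benedetto, D. and Pulvirenti, M. (2001). On the one-dimensional Boltzmann equation for granular flows. *M2AN Math. Model. Numer. Anal.* **35** 899–905.

[7] Bolley, F., Gentil, I. and Guillin, A. (2013). Uniform convergence to equilibrium for granular media. *Arch. Ration. Mech. Anal.* **208** 429–445.

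[8] Bony, J.-M. (1987). Solutions globales bornées pour les modèles discrets de l'équation de Boltzmann en dimension 1 d'espace. *Journées Équations aux dérivées partielles*, Exp. XVI.

[9] Carrillo, J. A., McCann, R. J. and Villani, C. (2003). Kinetic equilibration rates for granular media and related equations. *Rev. Mat. Iberoamericana* **19** 971–1018.

[10] Cattiaux, P., Guillin, A. and Malrieu, F. (2008). Probabilistic approach for granular media equations in the non-uniformly convex case. *Probab. Theory Related Fields* **140** 19–40.

[11] Dolmaire, T. and Nota, A. (2025). Boltzmann–Grad limit for the inelastic Lorentz gas: Part I. arXiv:2511.02934.

[12] Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* **16** 343–360.

[13] Glimm, J. (1965). Solutions in the large for nonlinear hyperbolic systems of equations. *Comm. Pure Appl. Math.* **18** 697–715.

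[14] Guillin, A. and Wang, F.-Y. (2012). Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* **253** 20–40.

[15] Malrieu, F. (2003). Convergence to equilibrium for granular media equations and their Euler schemes. *Ann. Appl. Probab.* **13** 540–560.

[16] McNamara, S. and Young, W. R. (1992). Inelastic collapse and clumping in a one-dimensional granular medium. *Phys. Fluids A* **4** 496–504.

[17] McNamara, S. and Young, W. R. (1993). Kinetics of a one-dimensional granular medium in the quasielastic limit. *Phys. Fluids A* **5** 34–45.

[18] Mischler, S., Mouhot, C. and Wennberg, B. (2015). A new approach to quantitative propagation of chaos for drift, diffusion and jump processes. *Probab. Theory Related Fields* **161** 1–59.

[19] Tristani, I. (2016). Boltzmann equation for granular media with thermal force in a weakly inhomogeneous setting. *J. Funct. Anal.* **270** 1922–1970.

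[20] Williams, D. R. M. and MacKintosh, F. C. (1996). Driven granular media in one dimension: Correlations and equation of state. *Phys. Rev. E* **54** R9–R12.
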